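# TERMINAL CONDITIONS, DETERMINACY, AND DUALITY IN COUNTABLY INFINITE MONOTROPIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A countably infinite monotropic program can be dualized by admitting the prices whose pairing with every vector of the primal subspace converges absolutely. This paper asks which spaces of primal sequences leave no duality gap under this rule. The programs studied are feasible, have compact intervals and summably bounded convex costs, and have linear constraints that are local on a fixed connected, locally finite graph. A program is called qualified if some feasible solution leaves slack in every linear constraint, or if its matrix is totally unimodular up to scaling. For a solid space containing the finitely supported sequences, all qualified programs have zero duality gap if and only if two conditions hold. The space must consist of the sequences whose supports accumulate only in a prescribed set of ends of the graph, and every finitely branching game whose payoff is a continuous preimage of that set must be determined. Consequently, every Borel set of ends works, whereas the spaces $\ell^p$ and $c_0$ never do. The assertion for all analytic sets is equivalent to analytic determinacy. For network flow constraints, the analytic case is proved without additional axioms, and the coanalytic case fails in Gödel's constructible universe.

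**Key words.** monotropic programming, duality gap, sequence spaces, ends of graphs, determinacy

**AMS subject classifications.** 90C25, 90C46, 90C48, 90C35, 03E60

## 1. Introduction

A monotropic program minimizes a separable convex function over the intersection of a subspace with a product of intervals. In finite dimensions, its dual lives on the orthogonal subspace, and Rockafellar [19] showed that the two optimal values agree for feasible programs with closed convex costs. With countably many variables, one must first decide which sequences count as solutions and which count as prices.

Ghate [11], building on work on linear programs [10, 20] and network flows [17], proposed a rule for the second decision. Its central requirement, hypothesis H3 there, is that a price sequence be absolutely summable against every vector of the primal subspace. Weak duality then holds for any subspace. The zero duality gap result in [11], however, requires a subspace that is closed in the product topology. For the subspace that represents linear constraints in that paper, H3 admits only finitely supported prices (Lemma 3 below). The rule produces something larger only when a terminal condition restricts the primal sequences, and the subspace is then no longer closed. This raises the question studied here: *which terminal conditions are compatible with a zero duality gap?*

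For an example, consider a firm planning on an infinite scenario tree. It may operate forever along the scenarios in a set $\Psi$, such as those with high long-run average demand, and must close in finite time along all others. H3 turns out to say that prices must eventually vanish around each scenario in $\Psi$. Planning horizon methods cannot detect $\Psi$, because the finite-dimensional projections of the subspace do not depend on it.

Burachik and Majeed [4] and Luc and Volle [14] gave conditions for strong duality in individual infinite monotropic programs, and [14] also obtained zero gaps with finitely supported prices. Such prices remain dual feasible when the terminal condition is removed, so they cannot account for its cost. Aharoni et al. [1] proved max-flow min-cut theorems for several kinds of flows in countable networks, including flows that are conserved at every end.

The closest work in method comes from matroid theory. Diestel and Pott [5] divided the ends of a planar graph between the graph and its dual. Bowler and Carmesin [3] proved that the resulting circuits form a matroid exactly when certain games are determined, and hence for Borel sets of ends. The game in Section 4 adapts their idea that one player builds an object piece by piece while the other chooses where to inspect it. Their theorem concerns supports, and its set of ends is given in advance. The theorem here concerns optimal values, and it shows that the set of ends is forced on the problem.

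Section 2 formulates the programs and two qualifications. Section 3 identifies the orthogonal subspace and shows that qualified programs are stable under small constraint violations. Section 4 obtains prices from a winning strategy. Section 5 proves the converse and states the classification (Theorem 8), which is the main result. Ghate's additional restriction H2 on prices is omitted in that theorem. Section 6 shows that H2 is automatic for balanced intervals, and that for every proper space the qualification cannot be dropped and H2 cannot be imposed in general. Section 7 treats network flows. All results concern optimal values, and attainment is not asserted.

## 2. Problem formulation

Fix an infinite, connected, locally finite graph $G$. Its vertices are called *sites*, their set is $\mathcal N$, and $o$ is a fixed site. A time axis and a scenario tree are typical examples.

A *region of level* $n\ge0$ is a component of the subgraph induced by the sites at distance at least $n$ from $o$. There are finitely many regions of each level, and they form a tree under inclusion. An *end* is a chain $\omega=(U_0\supset U_1\supset\cdots)$ with $U_n$ a region of level $n$. Let $[U]$ be the set of ends whose chain contains $U$. These sets generate a compact metrizable topology on the set $\Omega$ of ends. For $A\subseteq\mathcal N$, let $\partial A$ be the set of ends all of whose regions meet $A$.

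**Lemma 1.** *The set $\partial A$ is closed, and it is empty exactly when $A$ is finite. It is unchanged when the neighbors of $A$ are added to $A$. Also, $\partial(A\cup A')=\partial A\cup\partial A'$.*

*Proof.* The complement of $\partial A$ is the union of the sets $[U]$ with $U\cap A=\emptyset$. A finite set misses all regions of high level. If a region contains infinitely many sites of $A$, so does one of its children, and repeating this produces an end in $\partial A$. The third claim holds because every neighbor of a site in $U_{n+1}$ lies in $U_n$. The last holds because the regions of an end are nested. ∎

A *program on $G$* has at most countably many variables $j$ and constraints $i$. Each is located at a site, with finitely many at any site. The matrix $D=(d_{ij})$ has no zero rows, and $d_{ij}\ne0$ only if $i$ and $j$ are at equal or adjacent sites. Any countably infinite matrix with finite nonzero rows and finite columns fits this description: take its row-column incidence graph and join the components in a chain.

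The remaining data are nonempty compact intervals $X_j,Z_i$ and continuous convex functions $c_j:X_j\to\mathbb R$. Write $X\triangleq\prod X_j$, $Z\triangleq\prod Z_i$, and $c_j^*\triangleq\max_{X_j}|c_j|$. As in [11], assume throughout that

**H1.** $\sum_jc_j^*<\infty$.

Let $B\subseteq\mathbb R^{\mathcal N}$ be a linear space that contains the finitely supported sequences and is *solid*: if $b\in B$ and $|a|\le|b|$, then $a\in B$. The *profile* of a vector $x$ assigns to each site the sum of $|x_j|$ over the variables located there. The notation $x\in B$ means that this profile belongs to $B$, and $\partial x$ denotes $\partial$ of its support. The same conventions apply to vectors indexed by constraints. For $\Psi\subseteq\Omega$, the *end space* of $\Psi$ is

$$B_\Psi\triangleq\{b\in\mathbb R^{\mathcal N}:\partial b\subseteq\Psi\}.$$

Thus $B_\Omega$ contains all sequences, and $B_\emptyset$ contains only the finitely supported ones.

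With $S_B\triangleq\{(x,Dx):x\in B\}$, the primal problem is

$$(P)\qquad V\triangleq\inf\Big\{C(x)\triangleq\sum_jc_j(x_j)\ :\ (x,z)\in S_B,\ x\in X,\ z\in Z\Big\}.$$

For $B=B_\Omega$, this is the subspace used in Sections 6 and 8 of [11]. **All programs below are assumed feasible.**

The orthogonal subspace $S_B^\perp$ consists of the pairs $(\lambda,\theta)$ that satisfy

**H3.** $\sum_j|\lambda_jx_j|+\sum_i|\theta_iz_i|<\infty$ for all $(x,z)\in S_B$,

and for which $\sum_j\lambda_jx_j+\sum_i\theta_iz_i=0$ on $S_B$. Taking $x$ to be a unit vector gives $\lambda=-D^T\theta$. Call $\theta$ *admissible* if $(-D^T\theta,\theta)\in S_B^\perp$. The dual problem is

$$(D)\qquad W\triangleq\sup\{\phi(\theta):\theta\text{ admissible}\},$$

$$\phi(\theta)\triangleq\sum_j\min_{\xi\in X_j}\big[c_j(\xi)+(D^T\theta)_j\xi\big]+\sum_i\min_{\zeta\in Z_i}\big[-\theta_i\zeta\big].\tag{1}$$

A program is *qualified* if it satisfies at least one of the following conditions.

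**Q1.** Some feasible $x$ has $(Dx)_i$ in the interior of $Z_i$ for every $i$.

**Q2.** $d_{ij}=r_ia_{ij}s_j$, where $r_i,s_j>0$ and $A=(a_{ij})$ is totally unimodular, that is, all its finite minors are $0$ or $\pm1$.

The slack in Q1 need not be uniform in $i$.

## 3. Weak duality and the orthogonal subspace

For a sequence $\delta$ of positive numbers, let $V_\delta$ be the optimal value obtained when each $Z_i$ is widened to $Z_i+[-\delta_i,\delta_i]$. In analogy with Duffin's subvalue [6], define $V^\circ\triangleq\sup_\delta V_\delta$.

**Proposition 2 (Weak duality).** *For admissible $\theta$, the sum (1) is well defined in $[-\infty,\infty)$. Moreover, $W\le V^\circ\le V$.*

*Proof.* Let $x$ be feasible. The terms of (1) are at most $c_j(x_j)+(D^T\theta)_jx_j$ and $-\theta_i(Dx)_i$, respectively. These bounds are absolutely summable, and their sum is $C(x)$. Hence $\phi(\theta)$ is well defined and at most $V$. The same argument for the widened program gives $\phi(\theta)-\sum_i\delta_i|\theta_i|\le V_\delta$. The subtracted sum can be made arbitrarily small, so $\phi(\theta)\le V^\circ$. Finally, $V_\delta\le V$ for every $\delta$. ∎

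Moving the origin to a feasible point $x^0$ and subtracting the constants $c_j(x^0_j)$ lowers $V$, $V_\delta$, and $\phi$ by $C(x^0)$. It preserves H1, Q1, and Q2. A program may therefore be *normalized* so that $0\in X$, $0\in Z$, and $c_j(0)=0$ for all $j$. Every term of (1) is then nonpositive.

**Lemma 3.** *Suppose that $B\subseteq B_\Psi$ and that $B_{\{\omega\}}\subseteq B$ for every $\omega\in\Psi$. Then $\theta$ is admissible if and only if $\partial\theta\cap\Psi=\emptyset$. In particular, this holds for $B=B_\Psi$.*

*Proof.* Suppose $\partial\theta\cap\Psi=\emptyset$, and let $x\in B$. Then $\partial\theta\cap\partial x=\emptyset$. By Lemma 1, only finitely many sites both carry a nonzero price and lie within distance one of the support of $x$. So only finitely many products $\theta_id_{ij}x_j$ are nonzero, which gives H3 and orthogonality.

Now suppose $\omega=(U_k)\in\partial\theta\cap\Psi$. Choose constraints $i_k$ located in $U_k$, with $\theta_{i_k}\ne0$, whose sites are pairwise at distance at least three. Choose $j_k$ with $d_{i_kj_k}\neq0$. Set $x_{j_k}=1/(\theta_{i_k}d_{i_kj_k})$ and all other variables to zero. Then $\partial x=\{\omega\}$, so $x\in B$. But $\theta_{i_k}(Dx)_{i_k}=1$ for every $k$, and H3 fails. ∎

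**Lemma 4.** *For any $B$, every qualified program has $V^\circ=V$.*

*Proof.* Under Q1, normalize at the point given there, and choose $\rho_i>0$ with $[-\rho_i,\rho_i]\subseteq Z_i$. Let $\delta_i=\epsilon\rho_i$. If $x$ is feasible for the widened program, then $x/(1+\epsilon)$ is feasible for $(P)$. By convexity it costs at most $C(x)/(1+\epsilon)$. Thus $V_\delta\ge(1+\epsilon)V$, and we let $\epsilon\downarrow0$.

Under Q2, normalize, fix $\eta>0$, and choose $\delta$ with $\sum_i\delta_i/r_i\le\eta$. Let $x$ be feasible for the widened program, and put $x'_j=s_jx_j$. Then $Ax'=z'+e$, where $z'_i\in Z_i/r_i$ and $\sum_i|e_i|\le\eta$.

Let $A'$ consist of finitely many rows of $A$ and the columns that meet them. The restriction of $(x',z',e)$ lies in the kernel of the totally unimodular matrix $[A'\ \ {-I}\ \ {-I}]$. Every vector in such a kernel is a positive combination of $\{0,\pm1\}$ kernel vectors whose nonzero entries agree with it in sign [18]. Delete the terms that have a nonzero entry in the $e$ block. Their total weight is at most $\eta$. What remains has zero $e$ block, and each of its other entries lies between zero and the original entry.

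Undo the scaling, leaving the other variables unchanged. This gives a vector $y$ that satisfies the chosen constraints exactly, with

$$y_j\text{ between }0\text{ and }x_j,\qquad|y_j-x_j|\le\eta/s_j\qquad\text{for all }j.\tag{2}$$

The vectors obeying (2) form a compact set, so one of them satisfies all the constraints. It lies in $X$, and it lies in $B$ by solidity. Therefore $V\le V_\delta+\sum_jm_j(\eta/s_j)$, where $m_j\le2c_j^*$ is the modulus of continuity of $c_j$. By H1 and dominated convergence, this sum tends to zero with $\eta$. ∎

## 4. Zero duality gaps from determinacy

**Definition 5.** A *$\Psi$-game* consists of a finitely branching rooted tree of positions, each owned by Player I or Player II, and a continuous map $f$ from the infinite branches of this tree to $\Omega$. Starting at the root, the owner of the current position moves to one of its children. A player who cannot move loses. Player I wins an infinite play $p$ if $f(p)\in\Psi$, and Player II wins it otherwise. The set $\Psi$ is *universally determined* if, in every $\Psi$-game, one of the players has a winning strategy.

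The next proof also uses Fan's minimax theorem [7]. If $Y$ is convex, $\Pi$ is compact and convex, and $L:Y\times\Pi\to\mathbb R$ is convex on $Y$ and continuous and concave on $\Pi$, then $\max_\Pi\inf_YL=\inf_Y\max_\Pi L$.

**Proposition 6.** *If $\Psi$ is universally determined, then every program over $B_\Psi$ has $W=V^\circ$.*

*Proof.* Normalize the program. Fix $\delta$ and $\epsilon>0$, and set $\alpha\triangleq V_{2\delta}-2\epsilon<0$. By Proposition 2, it suffices to find an admissible $\theta$ with $\phi(\theta)\ge\alpha-2\epsilon$.

*Discretization.* Choose $m\ge1$ such that the variables at distance at least $m$ from $o$ have $\sum c_j^*\le\epsilon$. Let $C_0$ be the cost of the remaining variables, so that $|C-C_0|\le\epsilon$ on $X$. Choose finite grids $\hat X_j\subseteq X_j$ containing zero, and let $\hat x$ be obtained by rounding each $x_j$ to a nearest grid point. Since the rows and columns of $D$ are finite, the grids can be taken so fine that

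$$|C_0(x)-C_0(\hat x)|\le\epsilon,\qquad|(Dx-D\hat x)_i|\le\delta_i\qquad\text{for all }x\in X\text{ and all }i.\tag{3}$$

Partition the sites into finite *blocks*. The root block consists of the sites at distance less than $m$ from $o$. Each region of level $n\ge m$ contributes the block of its sites at distance exactly $n$. The blocks inherit a tree structure from the regions, with those of level $m$ as the children of the root. The infinite branches of this tree are the ends. A constraint in a block involves only variables in that block, its parent, and its children.

*The game.* A *label* of a block is either a vector of grid values for its variables or the symbol "stop," which gives them the value zero. Player I begins by giving the root a vector label with $C_0\le\alpha$, and the root becomes the current block. When $t$ is current, a round proceeds as follows.

1. Player I labels all children of $t$. If $t$ is labeled stop, they must all be labeled stop. The move is legal only if the labels of $t$, its parent, and its children satisfy every constraint $i$ in $t$ to within $2\delta_i$.
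2. Player II selects a child of $t$ as the next current block. If $t$ is labeled stop, Player II has no move.

An infinite play traces an end, and Player I wins it if that end is in $\Psi$. This is a $\Psi$-game.

*Player I has no winning strategy.* Suppose otherwise. The moves of Player II that lead to a block are determined by the block. The strategy therefore assigns a unique label to each block that can become current. Label all other blocks stop, and let $x\in X$ be the resulting vector.

The constraints in a block that can become current hold to within $2\delta_i$, because the strategy always supplies a legal move. Any other block is labeled stop together with its parent and children, so its constraints hold because $0\in Z$. If $\omega\in\partial x$, no block along $\omega$ is labeled stop. Player II can then follow $\omega$ forever, and so $\omega\in\Psi$. Thus $x\in B_\Psi$, and $V_{2\delta}\le C(x)\le\alpha+\epsilon$, a contradiction.

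*The support of the prices.* By determinacy, Player II has a winning strategy $\tau$. Let $T$ be the set of blocks that become current in some play consistent with $\tau$. It is closed under taking parents. If an infinite branch lies in $T$, then arbitrarily long plays consistent with $\tau$ follow that branch. The game is finitely branching, so König's lemma gives an infinite such play, and the branch is not in $\Psi$.

Let $I_T$ be the set of constraints in the blocks of $T$. If $\theta$ is supported on $I_T$, every end in $\partial\theta$ is a branch of $T$. Hence $\theta$ is admissible by Lemma 3.

We claim that every finitely supported $x\in X$ satisfies

$$\operatorname{dist}((Dx)_i,Z_i)\le\delta_i\ \text{ for all }i\in I_T\quad\Longrightarrow\quad C(x)>\alpha-2\epsilon.\tag{4}$$

Suppose $x$ violates (4). Then $C_0(\hat x)\le\alpha$ by (3). Let Player I use the values of $\hat x$ as labels, playing stop at each nonroot block on whose entire region $x$ vanishes. Against $\tau$, the current block always lies in $T$, so all these moves are legal by (3). The play is finite because $x$ has finite support. Hence Player I defeats $\tau$, which is impossible.

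*The values of the prices.* Set $M_i\triangleq\delta_i^{-1}\sum_jc_j^*$. Let $\Pi$ be the set of $\theta$ supported on $I_T$ with $|\theta_i|\le M_i$, which is compact in the product topology. Let $Y$ be the set of finitely supported $(x,z)\in X\times Z$, and define

$$L(x,z;\theta)\triangleq C(x)+\sum_i\theta_i\big((Dx)_i-z_i\big).$$

The sum is finite, so $L$ is continuous and affine in $\theta$. On $Y$ we have

$$\max_{\theta\in\Pi}L=C(x)+\sum_{i\in I_T}M_i|(Dx)_i-z_i|\ge\alpha-2\epsilon.$$

Indeed, either (4) applies, or some residual in this sum exceeds $\delta_i$ and the expression is nonnegative. Fan's theorem gives $\theta\in\Pi$ with $\inf_YL\ge\alpha-2\epsilon$. For fixed $\theta$, the function $L$ is the sum of the bracketed expressions in (1), each of which vanishes at zero. Hence $\inf_YL=\phi(\theta)$. ∎

## 5. Classification of the primal spaces

The converse uses one family of linear programs, a version of the sequence form of a game [22]. Take a finitely branching rooted tree whose positions $p$ are owned by the two players and have weights $w_p>0$. Place the positions at sites, finitely many per site, with each parent and child at equal or adjacent sites. The associated *tree program* has variables $x_p=w_py_p$, where $y_p\in[-1,1]$. It minimizes $-y_{\rm root}$ subject to

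$$y_p-\sum_{q\text{ child of }p}y_q=0\quad\text{if I owns }p,\qquad\quad y_p-y_q=0\ \text{ for each child }q\quad\text{if II owns }p.$$

The variable and constraints of $p$ are located at the site of $p$. The zero vector is feasible. In terms of $y$, the nonzero coefficients are $\pm1$ and the row-column incidence graph is a forest. Every minor therefore has at most one nonzero term in its expansion, and Q2 holds.

**Proposition 7.** *If every tree program over $B$ has $V=W$, then $B=B_\Psi$ for a universally determined set $\Psi$.*

*Proof.* Let $\Psi\triangleq\bigcup_{b\in B}\partial b$, so that $B\subseteq B_\Psi$.

*Step 1: $B_{\{\omega\}}\subseteq B$ for each $\omega=(U_k)\in\Psi$.* Let $\partial a\subseteq\{\omega\}$. Choose $b\in B$ and distinct sites $v_k\in U_k$ with $b(v_k)\ne0$. By Lemma 1, each $U_n$ contains all but finitely many sites of $\operatorname{supp}a\cup\{v_k\}$. Enumerate this set, and join consecutive members by a path in the smallest region of $\omega$ containing both. The resulting walk $\sigma(0),\sigma(1),\ldots$ visits each site finitely often. Insert a pause at each $v_k$, so that $\sigma(n_k)=\sigma(n_k+1)=v_k$ for some $n_k$. No two of the times $n_k$ are consecutive.

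Form the tree program of this walk, with constraints $y_n-y_{n+1}=0$. Use the weights $w_{n_k}=|b(v_k)|$, and $w_n=1+|a(\sigma(n))|$ at all other times. The profile of $w$ dominates $|a|$.

Suppose $a\notin B$. Then only zero is feasible, so $W=V=0$. Some admissible $\theta$ therefore has

$$\phi(\theta)=-|\theta_0-1|-\sum_{n\ge1}|\theta_n-\theta_{n-1}|>-\tfrac12,$$

which forces $\theta_n>1/2$ for all $n$. Now take $y_n=1$ at the times $n_k$ and $y_n=0$ otherwise. The profile of the corresponding $x$ is at most $|b|$, so $x\in B$. But $(Dx)_{n_k}=1$ for all $k$, contradicting H3.

*Step 2: $B=B_\Psi$.* By Step 1 and Lemma 3, the spaces $B$ and $B_\Psi$ have the same admissible prices in every program. Let $a\in B_\Psi$. In a breadth-first spanning tree of $G$ rooted at $o$, let $R$ be the smallest rooted subtree containing $\operatorname{supp}a$. A region that contains a site also contains its descendants, so $\partial R=\partial a\subseteq\Psi$.

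Form the tree program on $R$ in which II owns every position and $w_v=1+|a(v)|$. Over $B_\Psi$, the vector $w$ is feasible with cost $-1$, so $W\le-1$. The dual over $B$ is the same, so $V\le-1$ over $B$. All feasible vectors are multiples of $w$. Hence $w\in B$, and $a\in B$ by solidity.

*Step 3: placing a $\Psi$-game on $G$.* Given a $\Psi$-game, assign an infinite region $U(p)$ to each position, starting with $U({\rm root})=\mathcal N$. Let $q$ be a child of $p$. If $f$ maps all infinite plays through $q$ into $[U']$ for some infinite child region $U'$ of $U(p)$, choose such a $U'$ as $U(q)$. Otherwise put $U(q)=U(p)$.

Along an infinite play, these regions belong to the image of the play under $f$, and their levels tend to infinity by continuity. By König's lemma, only finitely many positions have regions of level at most $n$, for each $n$. Place $p$ at a site of $U(p)$. Replace each move $p\to q$ by a chain of forced moves along a path in $U(p)$ joining their sites. This does not affect which player can win, and it uses each site finitely often. All descendants of an original position $p$ are placed in $U(p)$. Consequently, for any $A\subseteq\mathcal N$:

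(∗) If every position of an infinite play has a descendant placed in $A$, then $f$ maps the play into $\partial A$.

Here a position counts as its own descendant.

*Step 4: the game is determined.* Form its tree program with unit weights. Suppose first that $V<0$, so that some feasible $y$ has $y_{\rm root}\ne0$. The constraints ensure that Player I can always move within the support of $y$ and that Player II cannot leave it. By (∗), every resulting infinite play is mapped into $\partial y\subseteq\Psi$. So Player I has a winning strategy.

Otherwise $W=V=0$, and some admissible $\theta$ has $\phi(\theta)>-1$. Let $P$ be the set of positions that have a descendant carrying a constraint with nonzero price. Since open games are determined [9], either Player I can force the play to reach a position outside $P$, or Player II can keep it in $P$.

In the first case, let $y$ be the indicator of the positions consistent with Player I's strategy, up to and including the first position outside $P$. This set is finite by König's lemma, and $y$ satisfies every constraint at a position of $P$. Evaluating the brackets in (1) at $y$ gives $\phi(\theta)\le-1+\sum_i\theta_i(Dy)_i=-1$, a contradiction.

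So Player II can keep the play in $P$. A terminal position owned by II carries no constraint and lies outside $P$, so II is never stuck. By (∗), every resulting infinite play is mapped into $\partial\theta$, which misses $\Psi$ by Lemma 3. So Player II has a winning strategy. ∎

**Theorem 8 (Classification).** *Let $B\subseteq\mathbb R^{\mathcal N}$ be a solid space containing the finitely supported sequences. For feasible programs on $G$ over $B$, with compact intervals and H1, the following are equivalent.*

(a) *$B=B_\Psi$ for a universally determined set $\Psi\subseteq\Omega$.*

(b) *Every program has $W=V^\circ$.*

(c) *Every program satisfying Q1 has $V=W$.*

(d) *Every program satisfying Q2 has $V=W$.*

*Proof.* Proposition 6 shows that (a) implies (b), and Lemma 4 shows that (b) implies (c) and (d). By Proposition 7, (d) implies (a). Finally, assume (c). Every widened program satisfies Q1, and widening can only lower the dual value. Hence $V_\delta\le W$ for all $\delta$, and (b) follows from Proposition 2. ∎

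*Analytic determinacy* is the assertion that every infinite two-player game of perfect information with moves in $\mathbb N$, or equivalently in $\{0,1\}$, and an analytic payoff set is determined.

**Corollary 9.**

1. *Conditions (a)–(d) hold for $B_\Psi$ whenever $\Psi$ is Borel.*
2. *They fail for $c_0$ and for $\ell^p$, $1\le p\le\infty$. If $G$ has one end, they hold only for $B_\emptyset$ and $B_\Omega$.*
3. *On the binary tree, they fail for some $B_\Psi$.*
4. *They hold for all $G$ and all $B_\Psi$ with $\Psi$ analytic if and only if analytic determinacy holds.*

*Proof.* Recode a $\Psi$-game with alternating moves in $\mathbb N$, where the first illegal move loses. The payoff set is the union of an open set and a continuous preimage of $\Psi$ inside a closed set. It is Borel or analytic when $\Psi$ is. Martin's theorem that Borel games are determined [16] now gives part 1, and the "if" direction of part 4 follows in the same way.

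For the binary tree, $\Omega=\{0,1\}^{\mathbb N}$, and the usual game with payoff $\Psi$ is a $\Psi$-game. This gives the "only if" direction of part 4. It also gives part 3, since undetermined sets exist [9].

For part 2, the listed spaces contain sequences of infinite support but no unbounded sequences. No end space has both properties. A graph with one end has only two end spaces. ∎

**Remark 10.** Analytic determinacy follows from a measurable cardinal [15] and fails in Gödel's constructible universe [12]. Thus the duality statement in part 4 is not provable in ZFC, if ZFC is consistent. Even part 1 needs more than the usual tools of convex analysis. The proof of Proposition 7 takes place in Zermelo set theory with choice, and Friedman [8] showed that this theory does not prove Borel determinacy. It therefore does not prove part 1 either.

## 6. Linear programs with duality gaps

Let $u_j\triangleq\max_{\xi\in X_j}|\xi|$ and $\bar u_i\triangleq\max_{\zeta\in Z_i}|\zeta|$. The dual in [11] also requires

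**H2.** $\sum_j|\lambda_j|u_j+\sum_i|\theta_i|\bar u_i<\infty$.

Call a program *balanced* if there is a $\rho>0$ with $[-\rho u_j,\rho u_j]\subseteq X_j$ and $[-\rho\bar u_i,\rho\bar u_i]\subseteq Z_i$ for all $j,i$. The terms of (1) are then at most $c_j^*-\rho|\lambda_j|u_j$ and $-\rho|\theta_i|\bar u_i$. Hence $\phi(\theta)>-\infty$ implies H2. Tree programs are balanced. So condition (a) also characterizes the spaces over which all balanced qualified programs have zero gap for the dual of [11], with both H2 and H3 in force.

The next result explains the two conventions adopted in Theorem 8.

**Proposition 11.** *Suppose $B\ne\mathbb R^{\mathcal N}$. Then some feasible linear program over $B$ has $V>W$. Moreover, some feasible linear program satisfying Q2 has a gap when H2 is imposed.*

*Proof.* If (a) fails, Proposition 7 supplies a tree program that serves for both claims. Otherwise $B=B_\Psi$, and some end $\omega$ lies outside $\Psi$. Take a walk that eventually stays in each region of $\omega$, and locate variables and constraints with index $n\geq1$ at its $n$th step. Such a vector belongs to $B$ only if it has finite support. In both examples, every variable ranges over $[0,1]$ and the cost is $-p_1$.

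For the first claim, impose

$$p_n=y_n+p_{n+1},\qquad q_n=y_n/n+q_{n+1},\qquad q_1=0.$$

Finite support gives $\sum y_n/n=0$ and $p_1=\sum y_n=0$, so $V=0$. Now set $y_N=1$, set $p_n=1$ and $q_n=1/N$ for $n\le N$, and set everything else to zero. This violates only the constraint $q_1=0$, and does so by $1/N$. Hence $W\le V^\circ\le-1$.

For the second claim, impose $p_n+y_n-p_{n+1}=0$. The incidence graph is a tree, so Q2 holds. A feasible $p$ is nonnegative, nondecreasing, and finitely supported, so $V=0$. Applied to the variables $y_n$, H2 gives $\sum|\theta_n|<\infty$. Evaluating the brackets in (1) at $p_1=\cdots=p_N=1$, with all other entries zero, gives $\phi(\theta)\le-1+\theta_N$. Letting $N\to\infty$ yields $\phi(\theta)\le-1$. ∎

## 7. Convex flow problems with prescribed ends

Now let $G$ be the underlying graph of a directed network with finite in- and out-degrees. A *flow program* has one variable per arc, located at its tail, and one constraint per node, with $(Dx)_v$ equal to outflow minus inflow at $v$. This matrix is totally unimodular, so Corollary 9 covers Borel sets of ends. Unlike general totally unimodular programs, flow programs need no additional axiom for analytic sets.

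The proof uses Choquet's theorem [13, Theorem 30.13] in the following form. Let $\gamma$ be a finite, nonnegative, monotone function on the subsets of $\Omega$. Suppose that it is continuous along increasing sequences, and that its value on each compact set is the infimum of its values on open supersets. Then $\gamma(\Psi)=\sup\{\gamma(K):K\subseteq\Psi\text{ compact}\}$ for every analytic $\Psi$.

For maximum flow on a tree, the next theorem is a form of Frostman's lemma for analytic sets; see [2]. The argument below for increasing unions is the classical one for strongly subadditive capacities.

**Theorem 12.** *If $\Psi$ is analytic, then every feasible flow program over $B_\Psi$, with compact intervals and H1, has $V=W$.*

*Proof.* Normalize the program, so that it is feasible over every end space. For any $\theta\in\mathbb R^{\mathcal N}$, formula (1) takes the form

$$F(\theta)\triangleq-\phi(\theta)=\sum_{(v,w)}g_{vw}(\theta_v-\theta_w)+\sum_vh_v(\theta_v),$$

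where all the functions $g_{vw},h_v$ are finite, convex, and nonnegative. Thus $F$ is lower semicontinuous under pointwise convergence, and $F(0)<\infty$ by H1. On each arc, the price differences of $\theta\wedge\eta$ and $\theta\vee\eta$ lie between those of $\theta$ and $\eta$ and have the same sum. Convexity gives

$$F(\theta\wedge\eta)+F(\theta\vee\eta)\le F(\theta)+F(\eta).\tag{5}$$

Say that $\theta$ *avoids* $E\subseteq\Omega$ if $\partial\theta\cap E=\emptyset$. If two vectors avoid $E$, so do their maximum and minimum. Define

$$\gamma_\pm(E)\triangleq\inf\{F(\theta):\pm\theta\ge0,\ \theta\text{ avoids }E\}.$$

These functions are finite and monotone. They satisfy the condition on open supersets, because $\theta$ avoids the open set $\Omega\setminus\partial\theta$.

Let $E_n\uparrow E$ and $\epsilon>0$. For $n\geq1$, choose $\theta^n\ge0$ avoiding $E_n$ with $F(\theta^n)\le\gamma_+(E_n)+\epsilon2^{-n}$. Put $\eta^n=\theta^1\wedge\cdots\wedge\theta^n$. Since $\eta^n\vee\theta^{n+1}$ avoids $E_n$, inequality (5) gives

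$$F(\eta^{n+1})\le F(\eta^n)+F(\theta^{n+1})-\gamma_+(E_n).$$

By induction, $F(\eta^n)\le\gamma_+(E_n)+\epsilon(1-2^{-n})$. The decreasing limit of the $\eta^n$ avoids every $E_n$. Lower semicontinuity then gives $\gamma_+(E)\le\lim_n\gamma_+(E_n)+\epsilon$. The same argument applies to $\gamma_-$, so Choquet's theorem applies to both functions.

Fix $\epsilon>0$. Taking the union of two compact sets supplied by that theorem, we obtain a compact $K\subseteq\Psi$ and vectors $p\ge0\ge q$ that avoid $\Psi$, with

$$F(p)\le\gamma_+(K)+\epsilon,\qquad F(q)\le\gamma_-(K)+\epsilon.$$

The primal value over $B_K$ is at least $V$. By Corollary 9, some $\theta$ avoiding $K$ has $\phi(\theta)\ge V-\epsilon$.

The vector $\theta\vee p$ is nonnegative and avoids $K$, so $F(\theta\vee p)\ge\gamma_+(K)$. By (5), the vector $\theta'\triangleq\theta\wedge p$ has $F(\theta')\le F(\theta)+\epsilon$. Similarly, $\theta'\wedge q$ is nonpositive and avoids $K$, so $\theta''\triangleq\theta'\vee q$ has $F(\theta'')\le F(\theta')+\epsilon$. Since $q\le\theta''\le p$, the vector $\theta''$ avoids $\Psi$. It is admissible by Lemma 3, and $\phi(\theta'')\ge V-3\epsilon$. ∎

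Theorem 12 cannot be extended to coanalytic sets in ZFC. Slaman [21] proved that, in the constructible universe, there is a coanalytic set $\Psi\subseteq\{0,1\}^{\mathbb N}$ of full Hausdorff dimension all of whose compact subsets are countable.

**Proposition 13.** *In the constructible universe, there is a coanalytic set $\Psi$ of ends of the binary tree and a linear flow program over $B_\Psi$ with $V>W$.*

*Proof.* Take Slaman's set. Direct the arcs away from the root $o$, and give the arc entering a string $w$ the interval $[0,2^{-|w|/2}]$. Let $Z_o=[0,2]$ and $Z_v=\{0\}$ otherwise. The cost is minus the outflow of $o$.

A feasible flow $x$ defines a finite measure on $\Omega$ that gives each cylinder $[w]$ the flow entering $w$. The capacities exclude atoms. The measure is carried by the compact set $\partial x\subseteq\Psi$, which is countable. Hence $x=0$ and $V=0$.

Let $h$ be the infimum of $\sum2^{-|w|/2}$ over all covers of $\Psi$ by cylinders. Full dimension implies $h>0$. For admissible $\theta$, put $\pi_o=\theta_o-1$ and $\pi_v=\theta_v$ otherwise. Then

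$$-\phi(\theta)=2\theta_o^++\sum_{(v,w)}2^{-|w|/2}(\pi_w-\pi_v)^+.$$

If $\theta_o\ge1/2$, this is at least $1$. Otherwise $\pi_o<-1/2$, while $\pi$ is eventually zero along every branch in $\Psi$ by Lemma 3. For each $t\in(-1/2,0)$, the arcs with $\pi_v\le t<\pi_w$ therefore yield cylinders $[w]$ covering $\Psi$. Integrating over $t$ gives $-\phi(\theta)\ge h/2$. Thus $W\le-\min\{1,h/2\}<0$. ∎
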